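# How Much of the Data Must a Model on Demand Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct weight optimization (DWO) keeps all $N$ observed outputs and computes new min-max weights for each target point. This paper studies the accuracy that is lost if the outputs are instead condensed, before the target is known, into an affine function and $S$ arbitrary bits. The loss is the largest ratio, over all targets, between the worst-case mean square errors of the condensed model and of DWO.

We consider finite impulse response systems of order $n$ with random binary input and Gaussian noise. The predictor function is either approximately affine or has a Lipschitz gradient. Let $\rho\ge1$ be the ratio of the noise level to the admitted nonlinearity. Assume that $n\le S\le N$ and that $n$ is at least a constant times $\rho^6\log^2N$. With high probability over the input, the smallest possible loss is then

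$$\min\Big\{\frac NS,\ \rho^2\log\Big(2+\frac{N}{\rho^2S}\Big)\Big\}$$

up to absolute constants and a factor that grows at most like $\log\log\rho$. Hence a bounded loss requires a number of bits proportional to $N$.

The lower bound covers all ways of computing and using the bits. The upper bound is attained by a dead-zone fit together with a randomized sketch of its residuals. In both bounds, the input and the random seed are available free of charge.

## 1 Introduction

Most identification methods turn a data record into a model, after which the record can be discarded. Methods of the *model on demand* type return to the record whenever a prediction is needed; see, e.g., Atkeson et al. (1997) and Stenman (1999). The *direct weight optimization* (DWO) of Roll, Nazin and Ljung (2004) is such a method. For each target point it selects the linear combination of the outputs with the smallest worst-case mean square error (MSE), in the tradition of Sacks and Ylvisaker (1978).

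Little accuracy can be gained over the exact min-max weights. For Gaussian noise and convex function classes, they are within a factor $1.25$ of the best nonlinear estimator (Donoho, 1994). The evident room for improvement is in the representation. Roll et al. (2004, Sections 3.4 and 8) point out that DWO keeps all data, and they would like its evaluation to be as cheap as that of a neural network. They also show that for a linear hull of basis functions, DWO reduces to the least squares model. It is natural to ask whether a compact model can match DWO for their other two function classes as well.

We show that in general it cannot, and we determine the trade-off. The setting is a finite impulse response system with random binary input and Gaussian noise that is $\rho\ge1$ times the admitted nonlinearity. The order $n$ is at least a constant times $\rho^6\log^2N$. A model keeps an affine function and $S$ bits, where $n\le S\le N$, and it is judged at its least favorable target. For both classes we find the following.

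- The best loss relative to DWO is at first of order $N/S$, so the MSE is inversely proportional to the memory.
- When $N/S$ has grown to about $\rho^2$, the law changes to $\rho^2\log(2+N/(\rho^2S))$.
- The upper and lower bounds agree up to constants when $\rho$ is bounded, and also on either side of the transition. Their ratio is never more than of order $\log\log\rho$.

Several lines of earlier work are related. Bickel and Ritov (2003) showed that a rate-optimal nonparametric estimate cannot be plugged efficiently into all bounded linear functionals. That result concerns plug-in rules, whereas our models may decode their memory in any way. Juditsky and Nemirovski (2018) and Maran and Szepesvári (2026) construct single fits that are accurate in a given norm. Brown et al. (2021) prove that certain classification tasks require memorization.

Closest to our bounds are the communication laws of type $1/S$ for inner products (see Alon and Klartag, 2017) and correlations (Hadar et al., 2019). These correspond to the first regime above. They do not settle our problem, since a model need not reproduce the DWO estimate. It only has to estimate the function, and it may accept bias to save memory. This freedom creates the second regime. We know of no earlier memory bound relative to the pointwise min-max MSE. Borrowed techniques are credited where they are used.

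Sections 2 and 3 define the systems, the models and the loss. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains two examples.

## 2 Systems and Function Classes

The data are generated by

$$y(t)=f_0(\varphi(t))+\sigma z_t,\qquad \varphi(t)=[u(t-1),\dots,u(t-n)]^T,\qquad t=1,\dots,N, \tag{1}$$

where $N\ge2$, $u(t)\in\{-1,1\}$, and the $z_t$ are independent standard Gaussian variables. The input is independent of the noise and is held fixed in all MSE calculations. We write $\|\cdot\|$ for the Euclidean norm, and logarithms are natural.

The function $f_0:\mathbb R^n\to\mathbb R$ belongs to a class $\mathcal F$, which is one of

$$\mathcal F_a(C)=\{f:\ \sup_\varphi|f(\varphi)-\ell(\varphi)|\le C\text{ for some affine }\ell\},$$

$$\mathcal F_2(L)=\{f\in\mathcal C^1:\ \|\nabla f(\varphi)-\nabla f(\varphi')\|\le L\|\varphi-\varphi'\|\ \ \forall\varphi,\varphi'\}.$$

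These are the classes (21c), with an affine basis, and (23), with $Q=LI$, of Roll et al. (2004). The first describes a linear system with an unknown-but-bounded disturbance. For the second we put $C=Ln/2$. In both cases we assume

$$\rho=\sigma/C\ge1 .$$

The input enters the analysis only through its *coherence*

$$\mu=\max_{t\ne t'}\frac{|\varphi(t)^T\varphi(t')|}{n}.$$

**Lemma 1.** *If the $u(t)$ are independent uniform signs, then with probability at least $1-1/N$,*

$$\mu\le\sqrt{6(\log N)/n}. \tag{2}$$

*Proof.* Let $t<t'$. The $l$th of the products $u(t-l)u(t'-l)$, $l=1,\dots,n$, contains the sign $u(t-l)$, which occurs in no preceding product. The products are therefore independent uniform signs. By Hoeffding's inequality, a given pair violates (2) with probability at most $2N^{-3}$. There are fewer than $N^2/2$ pairs. □

The next lemma lets us treat the two classes together. Define the bump

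$$\beta(x)=\begin{cases}1-8\|x\|^2/n,&\|x\|\le\sqrt n/4,\\ 8(\sqrt n/2-\|x\|)^2/n,&\sqrt n/4\le\|x\|\le\sqrt n/2,\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $\mu\le1/2$.*

*(a) At every point, at most one of the functions $\beta(\cdot-\varphi(t))$ is nonzero. If $\ell$ is affine and $|a_t|\le C/8$, then $\ell+\sum_ta_t\beta(\cdot-\varphi(t))$ belongs to both classes.*

*(b) For every $f$ in either class, there is an affine $\ell$ with $|f(\varphi(t))-\ell(\varphi(t))|\le C$ for all $t$.*

*Proof.* For $t\ne t'$ we have $\|\varphi(t)-\varphi(t')\|^2\ge2n(1-\mu)\ge n$, so the bumps do not overlap. The function $\beta$ is $\mathcal C^1$ and takes values in $[0,1]$. Off two spheres, its Hessian has norm at most $16/n$. Since $(C/8)(16/n)=L$, (a) follows.

For $\mathcal F_a(C)$, (b) holds by definition. For $\mathcal F_2(L)$, take the tangent plane at the origin and use $\|\varphi(t)\|^2=n$. □

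## 3 The Problem Formulation

### 3.1 What should count as a model?

Let $y\in\mathbb R^N$ be the vector of outputs. An *$S$-bit model* is a predictor of the form

$$\hat f(\varphi^*)=\hat\ell(\varphi^*)+g(\varphi^*,M). \tag{3}$$

The affine function $\hat\ell$ and the string $M\in\{0,1\}^S$ are computed from $y$ without knowledge of the target $\varphi^*$. The maps $y\mapsto\hat\ell$ and $y\mapsto M$, and the decoder $g$, are arbitrary measurable maps. All three may depend on the input, on $\sigma$ and $\mathcal F$, and on a random seed $\omega$ that is independent of the noise.

Thus the coefficients of $\hat\ell$ are stored exactly, and only further information about the outputs is counted. Any neural network, tree or selection of quantized outputs that can be written down in $S$ bits is such a model, however it was obtained.

### 3.2 How should a model be compared with DWO?

The value of the DWO criterion at $\varphi^*$ is

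$$W^*(\varphi^*)=\min_{w_0,w}\ \sup_{f_0\in\mathcal F}E\big(w_0+w^Ty-f_0(\varphi^*)\big)^2 . \tag{4}$$

Both classes are symmetric and contain all affine functions. Whenever $W^*(\varphi^*)$ is finite, we may therefore take $w_0=0$, and the optimal weights satisfy

$$\sum_tw_t=1,\qquad\sum_tw_t\varphi(t)=\varphi^* . \tag{5}$$

The *loss* of a model is the smallest $K\in[1,\infty]$ such that

$$\sup_{f_0\in\mathcal F}E\big(\hat f(\varphi^*)-f_0(\varphi^*)\big)^2\le K\,W^*(\varphi^*)\qquad\text{for all }\varphi^*\in\mathbb R^n. \tag{6}$$

The expectation is over the noise and the seed. Note that (6) concerns one fixed target at a time. It does not require the error to be small at all targets in the same realization.

The results will be expressed in terms of

$$R=\frac NS,\qquad\lambda=\log\Big(2+\frac R{\rho^2}\Big),\qquad\kappa=\log\Big(2+\frac{\log(2\rho)}\lambda\Big). \tag{7}$$

Here $R$ is the number of samples per stored bit. Both $\lambda$ and $\kappa$ are at least $\log2$.

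## 4 A Model with Limited Memory

**Theorem 1.** *Let $\rho\ge1$, $\mu\le1/2$ and $1\le S\le N$. For each of the two classes, there is an $S$-bit model with*

$$K\le700\min\{R,\ \rho^2\lambda\}.$$

*Remark 1.* The model treats small residuals as bounded disturbances and sketches what remains. Dead-zone criteria are standard (see, e.g., Vapnik, 1995). The sketch consists of signs of random projections (Charikar, 2002), decoded as in Zandieh et al. (2024).

*Proof.* Fix a dead zone $d\ge0$. Let $\hat\ell$ minimize

$$\sum_t\big(|y(t)-\ell(\varphi(t))|-d\big)_+^2$$

over affine $\ell$, with ties resolved by the least coefficient norm. Put

$$r_t=y(t)-\hat\ell(\varphi(t)),\qquad q_t=\operatorname{sgn}(r_t)(|r_t|-d)_+ .$$

By Lemma 2(b),

$$\|q\|\le X:=\Big(\sum_t(C+\sigma|z_t|-d)_+^2\Big)^{1/2}.$$

Let $\Gamma=(EX^2)^{1/2}$, which is a known number, and let $\bar q$ be the projection of $q$ on the ball of radius $\Gamma$. The variable $X$ is a $\sigma$-Lipschitz function of $z$, so the Gaussian Poincaré inequality gives

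$$E\|q-\bar q\|^2\le E(X-\Gamma)_+^2\le\operatorname{Var}X\le\sigma^2 . \tag{8}$$

Append one coordinate to $\bar q$ to obtain $\tilde q\in\mathbb R^{N+1}$ with $\|\tilde q\|=\Gamma$. The seed consists of independent standard Gaussian vectors $\omega_1,\dots,\omega_S\in\mathbb R^{N+1}$, and the stored bits are $M_j=\operatorname{sgn}(\omega_j^T\tilde q)$. Given a target with finite $W^*$, compute its optimal weights $w$, append a zero to obtain $\tilde w$, and return

$$\hat f(\varphi^*)=\hat\ell(\varphi^*)+\sqrt{\frac\pi2}\,\frac\Gamma S\sum_{j=1}^SM_j\,\omega_j^T\tilde w .$$

We have $E[M_j\omega_j\mid y]=\sqrt{2/\pi}\,\tilde q/\Gamma$. Given $y$, the second term therefore has mean $w^T\bar q$ and variance at most $\pi\Gamma^2\|w\|^2/(2S)$. By (5), $w^Ty=\hat\ell(\varphi^*)+w^Tr$. Using $\|r-q\|_\infty\le d$ and (8), we get

$$\big(E(\hat f(\varphi^*)-w^Ty)^2\big)^{1/2}\le d\|w\|_1+\sigma\|w\|+\Gamma\sqrt{\frac\pi{2S}}\,\|w\| . \tag{9}$$

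Clearly $\sigma\|w\|\le\sqrt{W^*}$. To bound $\|w\|_1$, apply Lemma 2(a) with $\ell=0$ and $a_t=(C/8)\operatorname{sgn}w_t$, but set $a_t=0$ for the bump, if any, that is nonzero at $\varphi^*$. The bias of $w^Ty$ for this function is at least $(C/8)(\|w\|_1-\|w\|)$. Since $C\le\sigma$, it follows that $C\|w\|_1\le9\sqrt{W^*}$. Adding the error of $w^Ty$ to (9) now yields

$$\sqrt K\le2+\frac{9d}C+\frac\Gamma\sigma\sqrt{\frac\pi{2S}} .$$

If $R\le\rho^2$, take $d=0$. Then $\Gamma\le2\sigma\sqrt N$, so $K\le21R$. In this case $\rho^2\lambda\ge R\log2$, and the claim follows.

If $R>\rho^2$, take $d=C+\sigma a$ with $a^2=2\log(R/\rho^2)$. Since $E(|z_1|-a)_+^2\le e^{-a^2/2}$, we have $\Gamma^2\le S\sigma^2\rho^2$. As $\lambda>1$,

$$\sqrt K\le11+9\rho\sqrt{2\lambda}+\rho\sqrt{\pi/2}\le25\rho\sqrt\lambda .$$

In this case $\rho^2\lambda\le R\log3$, and the claim follows again. □

## 5 A Lower Bound for All Models

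We come now to the main result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, let the input satisfy (2), and suppose that*

$$4000\,\rho^6\log N\,\log(2\rho R)\le n\le S\le N. \tag{10}$$

*Then, for each of the two classes, every $S$-bit model has*

$$K\ge c\min\Big\{R,\ \frac{\rho^2\lambda}\kappa\Big\}.$$

*Remark 2.* Conditions (2) and (10) imply $\mu\le1/2$, so Theorem 1 applies to the same data. The two bounds differ at most by a constant times $\kappa$, and $\kappa=O(\log\log\rho)$ as $\rho\to\infty$. They have the same order in each of the following cases:

- $\rho$ is bounded;
- $R\le\rho^2/\kappa$;
- $R\ge\rho^{2+\gamma}$ for a fixed $\gamma>0$.

*Remark 3.* For $\mathcal F_2(L)$, Roll et al. (2004) minimize an upper bound on the MSE by a quadratic program, their (27). Our proof estimates $W^*$ through that same bound. Theorem 2 therefore remains true if $W^*$ in (6) is replaced by the value of the quadratic program.

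The proof has three steps. First, an accurate model must be able to estimate a sum of pulse amplitudes when the pulse positions are revealed only afterwards. Second, this ability forces the existence of an entire function that is close to the identity on a real interval and small on the imaginary axis. Third, the maximum principle limits such functions.

By scaling we take $\sigma=1$, so that $C=1/\rho$. Fix a model with finite loss $K$.

### 5.1 Pulses hidden in the data record

Put

$$k=\lfloor\rho^2\rfloor,\qquad h^2=2\log(2\rho)+4\lambda=2\lambda e^\kappa .$$

Then $h^2\le10\log(2\rho R)$, and (2) and (10) give

$$kh\mu\le\sqrt{60/4000}\,/\rho\le C/8. \tag{11}$$

Choose disjoint sets of time indices $G_0,G_1,\dots,G_k$, where $|G_0|=k$ and the other sets have $m=\lfloor N/k\rfloor-1$ elements each. By (10), $N\ge4k$, so $km\ge N/2$.

A *query* $\xi=(J_i,s_i)_{i=1}^k$ consists of positions $J_i\in G_i$ and signs $s_i$. Write $\mathbf 1_j$ for the $j$th unit vector of $\mathbb R^N$, and put $v=\sum_is_i\mathbf 1_{J_i}$. For amplitudes $\alpha\in[-h,h]^k$, consider the data

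$$y=\sum_{i=1}^k\alpha_is_i\mathbf 1_{J_i}+z . \tag{12}$$

**Lemma 3.** *There is a fixed $N\times n$ matrix $A$ and a statistic of the form*

$$T=T_0(y)+v^TA\hat\theta(y)+g_0(\xi,M(y)), \tag{13}$$

*where the maps may also depend on the seed, such that under (12)*

$$E\Big(T-\sum_i\alpha_i\Big)^2\le\Delta^2,\qquad\Delta=50\sqrt{kK},$$

*for every query and every $\alpha\in[-h,h]^k$.*

*Proof.* We use nearly orthogonal regressors to fit isolated pulses by an almost linear function, as in Du et al. (2020) and Lattimore et al. (2020). Let

$$f_0(\varphi)=\frac1n\sum_i\alpha_is_i\,\varphi(J_i)^T\varphi+\sum_ta_t\beta(\varphi-\varphi(t)),\qquad a_t=-\frac1n\sum_{i:J_i\ne t}\alpha_is_i\,\varphi(J_i)^T\varphi(t).$$

By (11), $|a_t|\le C/8$. Hence $f_0$ belongs to both classes, and it generates exactly the data (12).

Associate with $\xi$ the weights and the target

$$w=\frac vk+\Big(1-\frac1k\sum_is_i\Big)\frac1k\sum_{t\in G_0}\mathbf 1_t,\qquad\varphi^*=\sum_tw_t\varphi(t).$$

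Then (5) holds, $\|w\|_1\le3$, $\|w\|^2\le5/k$, and $\|\varphi(t)-\varphi^*\|\le4\sqrt n$. The bias of $w^Ty$ is at most $4C$ over $\mathcal F_a(C)$. Over $\mathcal F_2(L)$ it is at most

$$\frac L2\sum_t|w_t|\,\|\varphi(t)-\varphi^*\|^2\le48C .$$

Since $C^2\le1/k$, in both cases $W^*(\varphi^*)\le2309/k$.

Our $f_0$ is everywhere within $C/8$ of a linear function, and $\sum_tw_tf_0(\varphi(t))=k^{-1}\sum_i\alpha_i$. Therefore

$$\Big|kf_0(\varphi^*)-\sum_i\alpha_i\Big|\le kC/2\le\sqrt k/2 .$$

Set $T=k\hat f(\varphi^*)$. By (6) and $K\ge1$, its root mean square distance from $\sum_i\alpha_i$ is at most $\sqrt{2309kK}+\sqrt k/2\le\Delta$.

Finally, let $\bar\varphi$ be the mean of the regressors in $G_0$. Then $k\varphi^*=k\bar\varphi+\sum_tv_t(\varphi(t)-\bar\varphi)$. Hence (3) gives (13), where $A$ has the rows $(\varphi(t)-\bar\varphi)^T$ and $\hat\theta$ is the gradient of $\hat\ell$. □

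### 5.2 The response of a model to the pulses

Let $\nu$ be a finitely supported signed measure on $[-h,h]$ that is odd, meaning $\nu(\{-a\})=-\nu(\{a\})$. Denote its total variation by $\|\nu\|$, and put

$$b(\nu)=\int a\,\nu(da),\qquad\psi_\nu(x)=\int e^{ax-a^2/2}\,\nu(da).$$

The function $\psi_\nu$ is odd. For a function $\psi$ on $\mathbb R$ we write $\|\psi\|_2^2=E|\psi(z_1)|^2$.

**Lemma 4.** *Let $\psi_\nu=\psi_1+\psi_2$, where $\psi_1$ is odd and $|\psi_1(x)|\le\Lambda|x|$. Then*

$$b(\nu)\le100\sqrt K\Big(\frac{\|\nu\|}{\sqrt k}+\|\psi_2\|_2+\frac{4\Lambda}{\sqrt R}\Big). \tag{14}$$

*Remark 4.* The proof differentiates along a path of priors and conditions on the pulses that are present. This resembles the shift of correlation by common randomness in Hadar et al. (2019). Inequality (18) is the familiar level-one inequality (cf. Talagrand, 1996).

*Proof.* By homogeneity, assume $\|\nu\|=1$. Draw the $J_i$ and $s_i$ uniformly, and draw the $\alpha_i$ from the probability measure

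$$\pi_\tau=\tfrac12\delta_0+\tfrac12(|\nu|+\tau\nu),\qquad-1\le\tau\le1,$$

all independently. Since $\nu$ is odd, $\pi_\tau(\{0\})=1/2$.

Let $D=T-\sum_i\alpha_i$ and $\Phi(\tau)=ED$. By Lemma 3, $ED^2\le\Delta^2$ for every $\tau$. So $\Phi$ is a polynomial bounded by $\Delta$ on $[-1,1]$, and there is a $\tau$ with $\Phi'(\tau)\ge-\Delta$. Fix this $\tau$.

Write $E_{i,a}$ for expectation when $\alpha_i$ is set to $a$. Changing $\alpha_i$ from $0$ to $a$ shifts one Gaussian coordinate of $y$, so

$$E_{i,a}D=E_{i,0}\big[D\exp(as_iz_{J_i}-a^2/2)\big]-a .$$

Let $I=\{i:\alpha_i=0\}$ and $v_I=\sum_{i\in I}s_i\mathbf 1_{J_i}$, and let functions act on $z$ coordinatewise. Then

$$\Phi'(\tau)=\frac12\sum_i\int E_{i,a}D\ \nu(da)=E\big[D\,v_I^T\psi_\nu(z)\big]-\frac{k\,b(\nu)}2 .$$

The signs are independent, so $E(v_I^T\psi_2(z))^2\le k\|\psi_2\|_2^2$. With $Z=\psi_1(z)$, we obtain

$$\frac{k\,b(\nu)}2\le\Delta+\Delta\sqrt k\,\|\psi_2\|_2+E\big[D\,v_I^TZ\big]. \tag{15}$$

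It remains to bound the last term. Let $\mathcal G$ be the $\sigma$-field generated by $\alpha$, the seed, and $(J_i,s_i)_{i\notin I}$. Given $\mathcal G$, the data are a function of $z$, and the remaining part $\xi_I$ of the query is uniform and independent of $z$. Moreover,

$$E[v_I\mid\mathcal G]=0,\qquad E[v_Iv_I^T\mid\mathcal G]=\Pi/m,$$

where $\Pi$ projects on the coordinates in $\bigcup_{i\in I}G_i$.

For fixed $\mathcal G$ and each value of $M$, regard $g_0(\xi,M)$ as a function of $\xi_I$. Project it orthogonally, under the uniform law of $\xi_I$, on the span of the constants and the components of $A^Tv_I$. Call the remainder $\tilde g$. By (13),

$$D=D_0+v_I^TA\theta'+\tilde g .$$

Here $D_0$ and $\theta'$ depend only on $(\mathcal G,z)$, while $\tilde g$ depends only on $(\mathcal G,M,\xi_I)$. The three terms are orthogonal given $(\mathcal G,z)$. Hence

$$E\|\Pi A\theta'\|^2\le m\Delta^2,\qquad E\tilde g^2\le\Delta^2 . \tag{16}$$

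The term $D_0$ contributes nothing to $E[D\,v_I^TZ]$.

For the second term, let $P$ be the orthogonal projection on the range of $\Pi A$. It is $\mathcal G$-measurable and has rank at most $n$. The coordinates of $Z$ are independent and centered, with variance at most $\Lambda^2$, so $E\|PZ\|^2\le n\Lambda^2$. By (16),

$$E\big[v_I^TA\theta'\;v_I^TZ\big]=\frac1mE\big[(\Pi A\theta')^TPZ\big]\le\Delta\Lambda\sqrt{n/m}. \tag{17}$$

For the third term, put $\bar Z=E[Z\mid\mathcal G,M]$. Since $\psi_1$ is odd,

$$Ee^{x^TZ}=\prod_tE\cosh(x_tZ_t)\le e^{\Lambda^2\|x\|^2/2}\qquad\text{for all }x\in\mathbb R^N .$$

If a value of $M$ has conditional probability $p>0$ given $\mathcal G$, then Jensen's inequality gives $e^{x^T\bar Z}\le e^{\Lambda^2\|x\|^2/2}/p$ at that value. Optimizing over $x$ gives $\|\bar Z\|^2\le2\Lambda^2\log(1/p)$. The conditional entropy of $M$ is at most $S\log2$, so

$$E\|\bar Z\|^2\le2\Lambda^2S. \tag{18}$$

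Since $\xi_I$ is independent of $(z,M)$ given $\mathcal G$, (16) and (18) imply

$$E\big[\tilde g\,v_I^TZ\big]=E\big[\tilde g\,v_I^T\bar Z\big]\le\Delta\Lambda\sqrt{2S/m}. \tag{19}$$

As $n\le S$ and $km\ge N/2$, the bounds (17) and (19) add up to at most $4\Delta\Lambda\sqrt{k/R}$. Inserting this and $\Delta=50\sqrt{kK}$ in (15) proves (14). □

### 5.3 An entire function

We now dualize (14). Duality combined with complex analysis has been used for other estimation problems by Polyanskiy and Wu (2019). Put

$$\delta=100\sqrt{K/k},\qquad V=100\sqrt K,\qquad\varepsilon=400\sqrt{K/R}.$$

**Lemma 5.** *There is an entire function $B$, real on the real axis, such that*

$$|B(x)-x|\le\delta\qquad(0\le x\le h), \tag{20a}$$

$$|B(ix)|\le\varepsilon|x|\,e^{x^2/2}\qquad(x\in\mathbb R), \tag{20b}$$

$$|B(\zeta)|\le V|\zeta|\,e^{|\zeta|^2/2}\qquad(\zeta\in\mathbb C). \tag{20c}$$

*Proof.* On the Hilbert space of real odd functions with $\|\psi\|_2<\infty$, define the seminorm

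$$p(\psi)=\inf\big\{\varepsilon\Lambda+V\|\psi-\psi_1\|_2:\ \psi_1\text{ odd},\ |\psi_1(x)|\le\Lambda|x|\big\}.$$

The pairs $(\nu,\psi_\nu)$ form a subspace of the space of all pairs $(\nu,\psi)$. By Lemma 4, the linear functional $b(\nu)$ is dominated on this subspace by $\delta\|\nu\|+p(\psi)$. Extend it by the Hahn–Banach theorem. Since $p\le V\|\cdot\|_2$, the Riesz representation theorem gives a real function $\chi$ such that

$$\|\chi\|_2\le V,\qquad|E\chi(z_1)\psi(z_1)|\le p(\psi),\qquad|b(\nu)-E\chi(z_1)\psi_\nu(z_1)|\le\delta\|\nu\|$$

for all $\psi$ and $\nu$. Define the entire function

$$B(\zeta)=e^{-\zeta^2/2}\,E\big[\chi(z_1)\sinh(\zeta z_1)\big].$$

The measure with masses $\pm1/2$ at $\pm x$ gives (20a). The inequality $|\sin(xz_1)|\le|x||z_1|$ gives (20b). Finally,

$$E\big|e^{-\zeta^2/2}\sinh(\zeta z_1)\big|^2=\sinh(|\zeta|^2)\le|\zeta|^2e^{|\zeta|^2},$$

and (20c) follows from the Cauchy–Schwarz inequality. □

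**Lemma 6.** *Suppose that $V\le e^{h^2/2}$ and $4\delta\le r\le h$. Then*

$$\varepsilon\ge6^{-3}e^{-3U},\qquad\text{where }U=r^2\big(3+\log(h^2/r^2)\big).$$

*Proof.* We may assume $\varepsilon\le1$. Let $F(\zeta)=B(\zeta)/(\zeta+r)$ on the closed right half plane, where $|\zeta+r|\ge|\zeta|$.

Consider the quarter disc $|\zeta|\le h$, $0\le\arg\zeta\le\pi/2$. On its whole boundary,

$$\log|F(\zeta)|\le|\zeta|^2 .$$

This follows from (20a) on the real side, from (20b) on the imaginary side, and from (20c) on the arc.

The map $s=\zeta^2=|s|e^{i\vartheta}$ takes the quarter disc to the upper half disc of radius $h^2$. There the function

$$\begin{aligned}H(s)&=\operatorname{Re}s+2\operatorname{Im}s+\frac2\pi\operatorname{Im}\Big(s\log\frac{h^2}s\Big)\\&=|s|\Big[\Big(1-\frac{2\vartheta}\pi\Big)\cos\vartheta+\Big(2+\frac2\pi\log\frac{h^2}{|s|}\Big)\sin\vartheta\Big]\end{aligned}$$

is harmonic and continuous up to the boundary. It equals $|s|$ on the diameter. It is at least $|s|$ on the arc, because

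$$(1-2\vartheta/\pi)\cos\vartheta\ge(1-\sin\vartheta)^2\ge1-2\sin\vartheta .$$

For $\vartheta\le\pi/2$ this follows from $2\vartheta/\pi\le\sin\vartheta$ and $\cos\vartheta\ge1-\sin\vartheta$, and the other half is symmetric. The maximum principle and the identity $|F(\bar\zeta)|=|F(\zeta)|$ now give

$$\log|F(\zeta)|\le|\zeta|^2\big(3+\log(h^2/|\zeta|^2)\big),\qquad0<|\zeta|\le h,\quad\operatorname{Re}\zeta\ge0 .$$

Next consider the right half disc of radius $r$. On its arc we have just shown $\log|F|\le U$. On its diameter, (20b) gives $\log|F|\le\log\varepsilon+U$. The harmonic measure of the diameter at the point $r/2$ is $1-(4/\pi)\arctan(1/2)>1/3$. Hence

$$|F(r/2)|\le\varepsilon^{1/3}e^U .$$

On the other hand, (20a) gives $|F(r/2)|\ge(r/4)/(3r/2)=1/6$. □

### 5.4 Proof of Theorem 2

Put $r^2=\eta\lambda/\kappa$ with $0<\eta\le1$. Then $r\le h$, and

$$U=\frac{\eta\lambda}\kappa\Big(3+\kappa+\log\frac{2\kappa}\eta\Big).$$

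Since $\kappa\ge\log2$, we can fix an absolute constant $\eta$ for which $U\le\lambda/12$.

Suppose that $K<c\min\{R,\rho^2\lambda/\kappa\}$. Since $k\ge\rho^2/2$,

$$\delta^2\le2\cdot10^4c\,\lambda/\kappa,\qquad V^2\le2\cdot10^4c\,\rho^2\lambda .$$

Also, $e^{h^2}=4\rho^2e^{4\lambda}\ge16\rho^2\lambda$. For a small enough absolute constant $c$, the hypotheses of Lemma 6 therefore hold, and

$$\varepsilon\ge6^{-3}e^{-\lambda/4}. \tag{21}$$

On the other hand,

$$K/R\le c\min\{1,\ 2\lambda\rho^2/R\}\le4c\,e^{-\lambda/2}.$$

For the last inequality, use $e^\lambda\le4$ when $R\le2\rho^2$. Otherwise use $R/\rho^2\ge e^\lambda/2$ and $\lambda\le e^{\lambda/2}$. Thus $\varepsilon\le800\sqrt c\,e^{-\lambda/4}$, which contradicts (21) when $800\sqrt c<6^{-3}$. □

## 6 Examples

In both examples $N$ is large and the input consists of independent uniform signs. The statements hold for both function classes, with probability at least $1-1/N$ over the input.

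**Example 1.** Let the noise and the nonlinearity be of equal size, $\rho=1$, and let $n=\lceil4000\log N\log(2N)\rceil$. For all $n\le S\le N$, the best loss has exact order

$$\log(2+N/S).$$

The order of the system is only polylogarithmic in $N$, yet a bounded loss requires a number of bits proportional to $N$. Every model with $N^{0.99}$ bits loses at least a constant times $\log N$. In particular, so does every purely affine model, whatever criterion is used to fit it.

**Example 2.** Let the nonlinearity be far below the noise, with $\rho=N^{1/8}$ and $n=\lceil8000N^{3/4}\log^2N\rceil$. Take $S=\lceil N^{1-a}\rceil$ for a fixed $0<a<1/4$. Then (10) holds and $R\le\rho^2/\kappa$, so the best loss has exact order

$$N^a .$$

With no nonlinearity at all, the least squares model would have loss $1$ and need no bits (Roll et al., 2004, Proposition 1). A departure from linearity that is negligible in each single sample thus changes the memory requirement completely.

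## 7 Conclusions

For system (1), under the conditions of Theorem 2, two conclusions can be drawn.

- Keeping the data is necessary for DWO accuracy. No model with $o(N)$ bits beyond an affine part stays within a constant factor of the min-max MSE at every target.
- A simple scheme is nearly the best way to save memory. A dead-zone fit with a sign sketch has the optimal loss up to constants and the factor $\kappa$.

The results concern orders of magnitude, and the constants have not been optimized. The lower bound is attained at unfavorable targets, which are affine combinations of at most $2\rho^2$ recorded regressors. It says nothing about the average error on validation data drawn like the estimation data. The upper bound saves memory but not computation, since its decoder still solves (4).

It remains open whether the factor $\kappa$ belongs in the true trade-off near $N/S=\rho^2$. It would also be of interest to weaken the requirement (10) on the order, and to treat regressors that contain past outputs.
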